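# Universal Simulation That Preserves the Counts of All Strings: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— A universal simulator is required to reproduce the number of occurrences of every string in its training sequence, whatever the length of the string, within an additive tolerance $\ell$. The cost of this requirement is shown to be $\Theta(1/\ell^2)$ bits of output entropy per symbol for every stationary ergodic source of positive entropy. One partition of the sequences attains this order for all sources, with an absolute constant, and the converse follows from a bound valid for every individual sequence. For Markov sources of unknown order with positive transition probabilities, the same partition adds $O(1+n/\ell^2)$ bits to the mutual information of twice-universal simulation. The logarithmic model cost survives for tolerances above $\sqrt{n/\log n}$, and no scheme retains it below that order. Finally, all counts of size at least $K$ can be preserved exactly by a partition with $2^{O(n\log K/\sqrt K)}$ classes.**

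## I. Introduction

A universal simulator receives a training sequence $x^n$ and a supply of random bits. It must output a sequence $y^n$ that resembles $x^n$ statistically and is otherwise as unpredictable as possible.

Merhav and Weinberger [1] solved this problem for a known parametric family by drawing $y^n$ from the type class of $x^n$. With $m$ free parameters, the mutual information between input and output is about $\frac m2\log n$. Seroussi [2] treated individual sequences, using classes defined by the Lempel-Ziv parsing. Martín, Merhav, Seroussi, and Weinberger [3] gave one partition that serves both individual sequences and Markov sources of unknown order. They also showed that, under any stationary ergodic source, every partition with $2^{o(n)}$ classes yields asymptotically optimal output entropy.

In the individual sequence setting, these schemes are compared by how well they preserve the count of a string of length $j$. The guaranteed error is $O(jn/\log n)$ for the scheme of [2]. It is $O(n\sqrt{\alpha^jf(n)})$ for the scheme of [3], where $\alpha$ is the alphabet size and $f(n)\gg(\log n)/n$ is a penalty. It is $O(j^{3/2}n\sqrt{f(n)})$ for tree models [4]. All three bounds exceed $\sqrt n$ and grow with $j$. Shuffling algorithms [5] preserve counts exactly, but only up to a prescribed length. We ask what it costs to impose the following condition, in which the length plays no role.

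F. For every input, every possible output, and **every** string $w$, the numbers of occurrences of $w$ in the input and in the output differ by at most $\ell$.

A simulator satisfying Condition F is called *$\ell$-faithful*. For $\ell=0$ it must copy its input, as the choice $w=x^n$ shows. For positive $\ell$ we prove three results.

a. For every stationary ergodic source with entropy rate $\mathcal H>0$, the best output entropy per symbol is $\mathcal H-\Theta(1/\ell^2)$. The simulator does not depend on the source.

b. For a Markov source of unknown order with positive transition probabilities, the same simulator preserves the law in the sense of [3]. Its mutual information is at most $(\frac m2+o(1))\log n+O(n/\ell^2)$, and a term of order $n/\ell^2$ is unavoidable.

c. For any $K_n\to\infty$, all counts of size at least $K_n$ can be preserved *exactly*, with no loss of entropy rate.

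The exponent in (a) has a simple explanation for memoryless sources. A count with mean $\lambda$ fluctuates by about $\sqrt\lambda$. Condition F therefore binds only on strings with $\lambda\gtrsim\ell^2$, of which there are about $n/\ell^2$. These strings have length of order $\log n$, however, and the ergodic theorem does not describe their counts. The proofs for general sources rely on coding arguments instead.

The closest earlier work is in text indexing. Orlandi and Venturini [6] store all counts within error $\ell$ in about $n/\ell$ bits, up to a factor logarithmic in $\ell$, and show that order $n/\ell$ is needed in the worst case. Their index can be read as a partition. Together with [3], it already implies that a diverging tolerance costs no entropy rate. It gives neither the rate $1/\ell^2$ nor a converse for a given source.

They also store the counts of size at least $K$ exactly, in space proportional to the size of a pruned suffix tree, which can be linear in $n$. Bals *et al.* [7] bound the number of strings whose count exceeds a threshold proportional to their length. Result (c) holds for a threshold that does not depend on the length. Context trees grown by count thresholds appear in the prediction scheme of Ziv and Merhav [8].

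Section II defines the simulator and proves the combinatorial lemmas. Section III treats Markov sources. Section IV treats individual sequences and ergodic sources.

## II. Preliminaries

The alphabet $\mathcal A$ has size $\alpha\ge2$, and logarithms are binary. We write $x=x^n$ and $x_i^j=x_i\cdots x_j$. Implied constants depend only on $\alpha$ unless stated otherwise.

Put $x_0=\#$, a new symbol, let $\bar{\mathcal A}=\mathcal A\cup\{\#\}$, and regard $x_0^n$ as a cyclic word. Let $N_x(w)$, or just $N(w)$, be the number of occurrences of $w$ in this word. The empty string has count $n+1$, and every other $w\in\mathcal A^*$ has its ordinary count in $x$. We have
$$N(w)=\sum_{a\in\bar{\mathcal A}}N(aw)=\sum_{b\in\bar{\mathcal A}}N(wb),$$
and the counts of a prefix-free or suffix-free set sum to at most $n+1$. The counts in [3] also include occurrences that overlap a fixed initial string. This changes the count of a nonempty $w$ by less than $|w|$.

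Define a metric on $\mathcal A^n$, and its balls, by
$$\Delta(x,y)=\max_{w\in\mathcal A^*}|N_x(w)-N_y(w)|,\qquad B_\ell(x)=\{y:\Delta(x,y)\le\ell\},$$
where $\ell$ is a positive integer. Every $\ell$-faithful simulator satisfies $H(Y^n|x^n)\le\log|B_\ell(x)|$.

Markov sources start from a fixed state. Such a source is *positive* if all its transition probabilities are positive. The empirical conditional entropy of order $k$ is denoted $\hat H_k(x)$.

Let $\mathcal M$ be the partition of [3]. Two sequences share a class when they have the same penalized maximum-likelihood order estimate and the same Markov type of that order. Fix a penalty with $(\log n)/n\ll f(n)\ll1$. We use the following facts [3, Lemma 3, Eqs. (9)–(10), and proof of Corollary 1].

M1. The partition $\mathcal M$ has $2^{o(n)}$ classes.

M2. A Markov source of order $k$ is constant on each class whose estimated order is at least $k$. For a positive source, the remaining classes have exponentially small total probability $P_{\rm u/e}(n)$.

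M3. For a positive source of order $k$, $H(\mathcal M(X^n))\le(\frac m2+o(1))\log n$, where $m=\alpha^k(\alpha-1)$.

We refine $\mathcal M$ greedily. From each class, remove a largest subset of $\Delta$-diameter at most $\ell$, and repeat until nothing is left. The removed sets form a partition $\mathcal M_\ell$. **The proposed simulator** draws its output uniformly from the class $\mathcal M_\ell(x)$, so it is $\ell$-faithful. The first lemma is the standard guarantee for greedy minimum-entropy set cover [9].

*Lemma 1:* Let $S$ have diameter at most $\ell$ and lie in one class of $\mathcal M$. For every $t>0$, at most $t$ elements $x\in S$ satisfy $|\mathcal M_\ell(x)|\le t$. Consequently, the average of $\log|\mathcal M_\ell(x)|$ over $S$ is at least $\log|S|-\log e$.

*Proof.* When a set of size at most $t$ is first removed, the remaining part of $S$ is a candidate, so it has at most $t$ elements. This proves the first claim. Hence the $i$-th smallest value of $|\mathcal M_\ell(x)|$ on $S$ is at least $i$, and $|S|!\ge(|S|/e)^{|S|}$ gives the second claim. □

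The next lemma is a maximal inequality. It says that few positions carry a symbol that is rare next to some string.

*Lemma 2:* Let $\theta>0$. At most $(\alpha+1)(n+1)\theta$ positions are the start of some string $as$, with $a\in\bar{\mathcal A}$ and $s\in\mathcal A^*$, such that $N(as)\le\theta N(s)$. The same bound holds for the ends of strings $sb$ with $N(sb)\le\theta N(s)$.

*Proof.* For each $a$, it suffices to consider the prefix-minimal strings $s$ with $N(as)\le\theta N(s)$. These form a prefix-free set, so $\sum_sN(as)\le\theta(n+1)$. The second claim is symmetric. □

Fix an integer $K$ with $2\le K\le n$. A string $s\in\mathcal A^*$ is *frequent* if $N(s)\ge K$. Its *table* is the array $(N(asb))_{a,b\in\bar{\mathcal A}}$. The *$K$-type* $\tau_K(x)$ is the list of the frequent strings together with their tables.

The *context* of a position $j\in[1,n]$ is the shortest suffix of $x_0^{j-1}$ with count below $K$. It has the form $as$ with $s$ frequent, and the contexts form a suffix-free set. The $K$-type and $x^{j-1}$ determine the context $v$ of position $j$, as well as all the counts $N(vb)$.

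A sequence can have linearly many frequent strings, or more, so counting parameters gives no useful bound on the number of $K$-types. The next lemma shows that most tables carry no new information.

*Lemma 3:* The number of $K$-types is $2^{O(n\log K/\sqrt K)}$.

*Proof.* For frequent $s$, let $a_s$ maximize $N(as)$ and let $b_s$ maximize $N(sb)$, with a fixed rule for ties. Call $asb$ *free* if $a\ne a_s$, $b\ne b_s$, and $N(sb)>0$. A table is determined by its margins and its free entries.

The letter counts are the margins of the table of the empty string. The tables of the frequent strings of length $j-1$ identify the frequent strings of length $j$ and give the margins of their tables. Thus $\tau_K(x)$ is determined by the letter counts and the list of free entries, ordered by length and then lexicographically.

The trie of the strings $x_i^n\#$, $1\le i\le n+1$, has $n+1$ leaves. Hence at most $n$ pairs $(s,b)$ have $b\ne b_s$ and $N(sb)>0$, and the list has at most $\alpha n$ entries.

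Consider the nonzero free entries with $\lambda\le N(s)<2\lambda$. They satisfy $N(as)<\lambda$ and $N(sb)<\lambda$. Therefore the strings $as$ involved form a suffix-free set, and the strings $sb$ form a prefix-free set.

By the first property, at most $\alpha(n+1)/\sqrt\lambda$ of these entries have $N(as)\ge\sqrt\lambda$. Each remaining entry starts at a position counted by Lemma 2 with $\theta=1/\sqrt\lambda$. By the second property, no two entries start at the same position. There are thus $O(n/\sqrt\lambda)$ entries in all, each smaller than $\lambda$.

Now sum over $\lambda=K,2K,4K,\ldots$. The list has $O(n/\sqrt K)$ nonzero entries, whose locations take $O(n\log K/\sqrt K)$ bits. With a prefix code for the integers, their values take
$$\sum_\lambda O\big(n\log\lambda/\sqrt\lambda\big)=O\big(n\log K/\sqrt K\big)$$
bits. Since $K\le n$, this bound also absorbs the $O(\log n)$ bits for the letter counts. □

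Both converses rest on the following lemma. Apart from a small set of highly compressible sequences, every ball has small probability under every Markov source of moderate order.

*Lemma 4:* For every $h>0$ there is $c=c(h,\alpha)>0$ with the following property. If $\ell^2\le cn$, there is a set $\mathcal Z\subseteq\mathcal A^n$ with $|\mathcal Z|\le2^{nh}$ such that
$$Q(B_\ell(x)\setminus\mathcal Z)\le2^{\alpha^k-cn/\ell^2}\tag{1}$$
for every $x$, every $k$, and every Markov source $Q$ of order at most $k$.

*Proof.* Let $G$ be a large integer, and put $K=G^3\ell^2$ and $c=G^{-4}$. Call a context $v$ of a sequence $y$ *heavy* if $N(v)\ge K/G$, and *light* otherwise. Call a heavy context *mixed* if $N(vb)\ge G\ell^2$ for at least two symbols $b\in\mathcal A$. Let $\mathcal Z$ be the set of sequences with at most $cn/\ell^2$ mixed contexts.

*Size of $\mathcal Z$.* We describe $y\in\mathcal Z$ to a decoder that works from left to right. First we give $\tau_K(y)$, which takes $O(n\log G/G)$ bits by Lemma 3.

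At most $Kcn/\ell^2=n/G$ positions have a mixed context, and we give their symbols explicitly. In a heavy context that is not mixed, the decoder predicts the most common successor in $\mathcal A$. There are at most $(n+1)G/K$ heavy contexts, and each causes at most $\alpha G\ell^2$ errors. The $O(n/G)$ errors are located and corrected with $O(n\log G/G)$ bits.

Group the positions $j$ with a light context according to the position $i$ at which that context starts. The group of $i$ is defined by
$$j>i,\qquad N(y_i^{j-1})<K/G,\qquad N(y_{i+1}^{j-1})\ge K,$$
so it is an interval $[j_0,j_1]$ when nonempty. Put $s=y_{i+1}^{j_0-1}$ and $R_i=N(s)/N(y_is)$, so that $R_i>G$. By Lemma 2, $O(n/t)$ groups have $R_i\ge t$. Hence there are $O(n/G)$ groups, and
$$\sum_i(1+\log R_i)=O(n\log G/G).$$

We give the endpoints of all the groups, using $O(n\log G/G)$ bits. On reaching $j_0$, the decoder knows $s$. The string $y_{i+1}^{j_1-1}$ is one of at most $N(s)/K\le R_i$ frequent extensions of $s$ of that length. We give its index and then the symbol $y_{j_1}$.

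The whole description takes $O(n\log G/G)$ bits. Thus $|\mathcal Z|\le2^{nh}$ when $G$ is large.

*Probability of a ball.* We may assume that $B_\ell(x)\setminus\mathcal Z$ contains a sequence $z$. Then $B_\ell(x)\subseteq B_{2\ell}(z)$. Let $\mathcal V$ be the set of mixed contexts of $z$ of length at least $k$, so that $|\mathcal V|\ge cn/\ell^2-\alpha^k$.

Attach to each $v\in\mathcal V$ an independent i.i.d. stream of symbols with law $Q(\cdot|v)$. Since $\mathcal V$ is suffix-free, we can generate $Y\sim Q$ by taking the next symbol from the stream of $v$ whenever the past ends in $v$, and using fresh randomness otherwise.

Fix $v\in\mathcal V$ and let $q=\sum_{b\in\mathcal A}N_z(vb)$. Choose $b$ with $G\ell^2\le N_z(vb)\le q-G\ell^2$. If $Y\in B_{2\ell}(z)$, the number of symbols taken from the stream is within $2\ell+1$ of $q$. The number of $b$'s among its first $q$ symbols is then within $5\ell$ of $N_z(vb)$.

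A binomial variable with $q$ trials equals $i$ with probability at most $\sqrt{q/(2\pi i(q-i))}$, whatever its parameter. For large $G$, the last event therefore has probability at most $11\ell/\sqrt{G\ell^2}\le1/2$. These events concern independent streams, which proves (1). □

## III. The stochastic setting

In this section $P$ is a positive Markov source of order $k$, and constants may depend on $P$. The simulator knows neither $P$ nor $k$. The tolerance may vary with $n$.

*Theorem 1 (Direct):* There is $\ell_0=\ell_0(P)$ such that, uniformly in $\ell\ge\ell_0$, the proposed simulator has the following properties.

(a) Its output law equals $P$ outside a set of probability at most $P_{\rm u/e}(n)$.

(b) $I(X^n;Y^n)\le H(\mathcal M(X^n))+O(1+n/\ell^2)$.

Part (a) is the guarantee of [3], and $H(\mathcal M(X^n))$ is the mutual information of the scheme given there. Condition F is thus obtained at an additional cost of $O(1+n/\ell^2)$ bits.

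*Proof.* The output law is obtained by averaging $P$ over each class of $\mathcal M_\ell$. Since $\mathcal M_\ell$ refines $\mathcal M$, Part (a) follows from M2.

For Part (b), we construct a label of small entropy whose level sets have small diameter, and then apply Lemma 1. Let $\rho<1$ be the largest transition probability and put $\eta=(1-\rho)\ell/3$. Choose $\ell_0\ge k$ large enough that $\eta\ge2$. For $|w|\ge k$ and $a\in\mathcal A$, define
$$D(wa)=N(wa)-P(a|w)\sum_{b\in\mathcal A}N(wb).$$
Let $\xi(wa)$ be $D(wa)/\eta$ rounded toward zero, and let $\xi$ be the collection of these integers.

Suppose that $x$ and $y$ have the same $\xi$ and lie in one class of $\mathcal M$ with estimated order at least $k$. Put $e(w)=|N_x(w)-N_y(w)|$. Then $e(w)\le k$ for $|w|\le k$, and for $|w|\ge k$,
$$e(wa)\le\rho\,(e(w)+1)+2\eta\le\rho\,e(w)+(1-\rho)\ell .$$
By induction, $\Delta(x,y)\le\ell$. The source is uniform on such a class, so Lemma 1 and M2 give
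$$I(X^n;Y^n)=H(\mathcal M_\ell(X^n))\le H(\mathcal M(X^n))+H(\xi)+\log e+o(1).\tag{2}$$

It remains to show that $H(\xi)=O(n/\eta^2)$. Let $\lambda_w=nP(w)$, and let $\kappa_w=\sum_p\rho^p$, where $p$ ranges over the periods of $w$ smaller than $|w|$. Note that $\kappa_w=O(1)$.

Given any past, $w$ comes next with probability $O(P(w))$. Given a past that ends in $w$, the expected number of further occurrences is therefore $O(\lambda_w+\kappa_w)$. It follows that
$$\boldsymbol E\binom{N(w)}i=O\big(\lambda_w(\lambda_w+\kappa_w)^{i-1}\big),\qquad1\le i\le4.\tag{3}$$

The variable $D(wa)$ is the final value of a martingale whose squared increments sum to at most $N(w)$. For $\lambda_w\ge1$, Burkholder's inequality [10] and (3) give $\boldsymbol ED(wa)^4=O(\boldsymbol EN(w)^2)=O(\lambda_w^2)$. We combine this with $|\xi(wa)|\le\min\{|D(wa)|/\eta,\ D(wa)^4/\eta^4\}$. For $\lambda_w<1$, we use (3) and $|\xi(wa)|\le\eta^{-4}N(w)^4\,\mathbf 1(N(w)\ge2)$. Together these yield
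$$\boldsymbol E|\xi(wa)|=\begin{cases}O(\sqrt{\lambda_w}/\eta),&\lambda_w\ge\eta^2,\\ O\big((\lambda_w^2+\lambda_w\kappa_w)/\eta^4\big),&\lambda_w<\eta^2.\end{cases}\tag{4}$$

Choose $\theta\in(1/2,1)$ with $\rho^\theta\alpha^{1-\theta}<1$. An integer variable with absolute mean $u$ has entropy at most $\log(1+u)+u\log(1+1/u)+\min\{1,u\}=O(u^\theta)$.

Every infinite sequence has $O(1)$ prefixes $w$ with $t\le\lambda_w<2t$. The probabilities of these strings therefore sum to $O(1)$, and there are $O(n/t)$ of them. Taking $t=2^i\eta^2$ and using (4), we obtain
$$H(\xi)=O\Big(\frac n{\eta^2}\sum_{i\in\mathbb Z}2^{-i}\min\{2^{i\theta/2},2^{2i\theta}\}+\eta^{-4\theta}\sum_w(\lambda_w\kappa_w)^\theta\Big).$$

The first series converges. A string of period $p$ is determined by its length and its first $p$ symbols, so
$$\sum_w(\lambda_w\kappa_w)^\theta=O\Big(n^\theta\sum_{p\ge1}\rho^{\theta p}\sum_{v\in\mathcal A^p}P(v)^\theta\Big)=O\Big(n^\theta\sum_{p\ge1}(\rho^\theta\alpha^{1-\theta})^p\Big)=O(n).$$
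Hence $H(\xi)=O(n/\eta^2)$, and (2) completes the proof. □

The converse makes no assumption on the output law, and it applies even to simulators that know $P$.

*Theorem 2 (Converse):* There is $c'=c'(P)>0$ such that, for all large $n$ and all $\ell\ge1$, every $\ell$-faithful simulator satisfies
$$I(X^n;Y^n)\ge c'n/\ell^2-\alpha^k-1 .$$

*Proof.* Apply Lemma 4 with $h=\frac12\log(1/\rho)$, and put $c'=c/2$. The claim is trivial if $\ell^2>cn$. Otherwise, $P(\mathcal Z)\le2^{nh}\rho^n\le1/2$ for large $n$. Given $Y^n=y$, the input lies in $B_\ell(y)$. The data processing inequality, applied to the event $B_\ell(y)\setminus\mathcal Z$, gives
$$D(P_{X^n|y}\|P)\ge\Pr(X^n\notin\mathcal Z\mid y)\,(cn/\ell^2-\alpha^k)-1 .$$
Averaging over $y$ proves the claim. □

By M3 and Theorem 1, the model cost $\frac m2\log n$ is retained when $\ell\gg\sqrt{n/\log n}$. By Theorem 2, the mutual information of every $\ell$-faithful simulator is superlogarithmic when $\ell\ll\sqrt{n/\log n}$.

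## IV. The individual sequence setting

As in [3], faithfulness is now required for every sequence, and output entropy is evaluated almost surely under an arbitrary stationary ergodic measure $\mu$ with entropy rate $\mathcal H$. We use Barron's sample converse [11], in the form applied in [3]: for any sub-probability distributions $R_n$ on $\mathcal A^n$,
$$\liminf_{n\to\infty}-\tfrac1n\log R_n(X^n)\ge\mathcal H\quad\text{a.s.}\tag{5}$$

We begin with exact preservation. Let $\mathcal F_K(x)$ be the set of sequences with the same $K$-type as $x$.

*Theorem 3:*

(a) If $y\in\mathcal F_K(x)$, then $N_x(w)=N_y(w)$ whenever either count is at least $K$. In particular, $\Delta(x,y)<K$.

(b) The partition $\mathcal F_K$ has $2^{O(n\log K/\sqrt K)}$ classes. If $K=K_n\to\infty$, then $\liminf\frac1n\log|\mathcal F_K(X^n)|\ge\mathcal H$ almost surely.

(c) If $K=\lfloor n^\beta\rfloor$ with $0<\beta<2/3$, every partition with property (a) has $2^{\Omega(n/(\sqrt K\log n))}$ classes.

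*Proof.* Part (a) holds by definition. Part (b) follows from Lemma 3 and (5), applied to the distribution that picks a class uniformly and then an element of it uniformly.

For Part (c), use blocks of the form $110b_10b_20\cdots b_t0$, with binary $b_i$ and $t=\lceil\log n\rceil$. In a concatenation of blocks, the pattern $11$ marks the start of each block. Reserve one block as a separator. Form $\Theta(n/(K^{3/2}\log n))$ words of $L=\lfloor\sqrt K\rfloor$ blocks each, using no block twice.

Write each word $K$ times, followed by an arbitrary selection of its $L(L+1)/2$ substrings of whole blocks. Put a separator after every item, and pad with zeros to length $n$. Every such substring is frequent, and its count is $K$ plus the number of selected substrings containing it. By downward induction on length, the counts determine the selection. Distinct selections therefore lie in distinct classes. □

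Substrings of frequent strings are frequent, so the context of position $j+1$ is determined by the context of position $j$ and $x_j$. Hence $\mathcal F_K(x)$ is a type class of a finite-state tree model, and it can be sampled through Eulerian trails as in [5]. Every member of the class selects the same tree. This property belongs to the threshold rule, and it does not settle the conjecture on tree estimators made in [3].

We now turn to a fixed tolerance.

*Theorem 4 (Direct):* There is an absolute constant $C$ such that, for every $\ell\ge12$ and every stationary ergodic $\mu$,
$$\liminf_{n\to\infty}\tfrac1n\log|\mathcal M_\ell(X^n)|\ge\mathcal H-C/\ell^2\quad\text{a.s.}$$

The proof describes a typical sequence, up to distance $\ell$, in three stages. Counts above a large threshold are given exactly. Counts of short extensions beyond that threshold are quantized. The remaining counts are supplied by an exact correction. Only the second stage has a non-negligible cost.

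We need two more lemmas. The first transfers exponential estimates from Markov sources to $\mu$.

*Lemma 5:* For every $\epsilon>0$ there is a positive Markov source $Q$ such that $-\frac1n\log Q(X^n)$ converges almost surely to a constant in $[\mathcal H,\mathcal H+\epsilon/2]$. If $Q(F_n)\le2^{-\epsilon n}$ for all large $n$, then almost surely $X^n\in F_n$ only finitely often.

*Proof.* Mix the conditional probabilities of $\mu$ of a high order with a small multiple of the uniform distribution, and apply the ergodic theorem. For the second claim, apply (5) with $R_n=2^{\epsilon n}Q\mathbf 1_{F_n}$. □

The second lemma quantizes an empirical distribution. Its rate is the one familiar from the quantization of Brownian motion in the supremum norm [12].

*Lemma 6:* There is an absolute constant $C_0$ and, for each $\ell\ge12$, there are $\gamma>0$ and $q_0$ with the following property. Let $q\ge q_0$, and let $\nu$ be any distribution on any $\mathcal A^d$. Then some set $\Gamma\subseteq(\mathcal A^d)^q$ with $\nu^q(\Gamma)\ge1-2^{-\gamma q}$ splits into at most $2^{C_0q/\ell^2}$ cells. For two tuples in one cell and any string $u$, the numbers of entries with prefix $u$ differ by at most $\ell$.

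*Proof.* Divide $(0,q]$ into intervals of lengths $q\nu(z)$, $z\in\mathcal A^d$, in lexicographic order. Then $q$ independent uniform points generate a tuple with law $\nu^q$, and each prefix corresponds to an interval. The points are those of a unit-rate Poisson process $\Pi$ conditioned on $\Pi(q)=q$, an event of probability at least $1/(e\sqrt q)$.

We first work without this conditioning. Put $V(t)=\Pi(t)-t$ and $\eta=\ell/6\ge2$. Cover $(0,q]$ by $b=\lceil q/\eta^2\rceil$ consecutive blocks of length $\eta^2$. Call a dyadic subinterval of a block *rough* if $V$ oscillates by more than $\eta$ on its closure.

An interval of length $t$ is rough with probability at most $64t^2/\eta^4$. For $t\ge1$, this follows from Doob's inequality and $\boldsymbol EV(t)^4=t+3t^2$. For $t<1$, a rough interval contains more than $\eta$ points, and we apply Markov's inequality with $\boldsymbol E[\Pi(t)^3(\Pi(t)-1)]\le10t^2$. The expected number of rough intervals in a block is thus at most $64\sum_{i\ge0}2^i4^{-i}=128$.

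This number also has a finite exponential moment. Apart from the finitely many intervals of length at least one, each rough interval contains two or more points. Insert the points one at a time, revealing their binary digits only as far as needed to separate them. Each insertion increases the number of dyadic intervals with two or more points by at most an independent geometric variable. A Poisson sum of such variables has a finite exponential moment.

The blocks are independent. By Chernoff's bound, there are at most $129b$ rough intervals in all, except with probability exponentially small in $q$. The same remains true after conditioning.

The rough intervals and the blocks, together with the children of the rough intervals, form a forest. On the event just described it has at most $259b$ nodes, and its leaves tile the blocks and are not rough. Record the forest and the value of $\lfloor V/\eta\rfloor$ at the left end of each leaf. Successive values differ by at most one, so there are at most $6^{259b}$ records.

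A record confines each $V(t)$ to a range of length $3\eta$. It therefore confines the number of points in any interval to a range of length $6\eta=\ell$. Let $\Gamma$ consist of the tuples arising from such configurations, and assign each tuple to one of its records. □

*Proof of Theorem 4.* We may assume $\mathcal H>0$. We choose parameters in this order: a small $\delta>0$, a large integer $r$, a source $Q$ given by Lemma 5 with $\epsilon=r^{-6}$, and finally a large $n$. Let $k$ be the order of $Q$, and put $K=r^{12}$.

*Step 1: Roots.* A *root* of $x$ is a string $s\in\mathcal A^*$ with $0<N(s)<K$ that becomes frequent when its last symbol is deleted. The roots and their counts are determined by $\tau_K(x)$. They form a prefix-free set, and their counts sum to at most $n$. Call a root $s$ *regular* if

(i) $N(s)\ge r^3$;

(ii) at most $r^2$ suffixes of $s$, including $s$ itself, are roots;

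(iii) $s$ is not a prefix of $vvv\cdots$ for any $v$ with $1\le|v|\le2r+k$;

(iv) no occurrence of $s$ ends after position $n-2r$.

In any sequence, the roots that end at a given position are suffixes of the longest of them. Hence at most $r^2$ roots satisfying (ii) end there. In particular, at most $2r^3$ roots satisfy (ii) and violate (iv).

Let $\sigma(x)$ consist of $\tau_K(x)$ and the set of regular roots. By Lemma 3 and the last remark, $\sigma$ takes $2^{O(nr^{-6}\log r)}$ values.

Irregular roots end at $O(n/r^2)$ positions. For violations of (i), this follows from Lemma 2. A violation of (ii) requires more than $r^2$ roots to end at one position, which happens at no more than $n/r^2$ positions. The number of other irregular roots is bounded independently of $n$, and each occurs fewer than $K$ times.

*Step 2: Short extensions.* For a regular root $s$, let $U_s$ be the tuple of the $N(s)$ strings of length $2r$ that follow its occurrences. Apply Lemma 6 with $q=N(s)$ and $\nu=Q(\cdot|s)$ on $\mathcal A^{2r}$. Say that $s$ *fails* if $U_s\notin\Gamma$. We claim that almost surely, for all large $n$,
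$$\sum_{s\text{ fails}}N(s)<n/r^2.\tag{6}$$

Tuples of different roots overlap, so we use a martingale form of the generalized Hölder inequality of [13]. Fix a value of $\sigma$, with regular roots $s$ and counts $q_s$, and let $Y\sim Q$. Fill $U_s$ with the symbols that follow the first $q_s$ occurrences of $s$ in $Y$, as they appear.

By (iii), the windows used for one root are disjoint, and $|s|>k$. Whether $Y_{t+1}$ enters $U_s$ is decided by $Y^t$. If it does, its conditional law is the one prescribed by $\nu^{q_s}$.

Let $L_s(t)$ be the $\nu^{q_s}$-expectation of $1+2^{\gamma q_s}\mathbf 1(U_s\notin\Gamma)$, given the part of $U_s$ filled by time $t$. Then $L_s$ is a positive martingale with $L_s(0)\le2$. By (ii), each symbol enters at most $2r^3$ tuples. Hölder's inequality shows that
$$\prod_sL_s(t)^{1/(2r^3)}$$
is a supermartingale.

By (i) there are at most $n/r^3$ regular roots, so its initial value is at most $2^{n/(2r^6)}$. If $Y$ has the given value of $\sigma$, then all tuples are complete by (iv). If $Y$ also violates (6), the final value is at least $2^{\gamma n/(2r^5)}$.

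Markov's inequality and a union bound over $\sigma$ show that (6) is violated with $Q$-probability at most
$$2^{-nr^{-6}(\gamma r/2-O(\log r))}\le2^{-n/r^6}.$$
The size of $r$ needed for this does not depend on $Q$. Lemma 5 proves the claim.

*Step 3: Long extensions.* Let $J$ be the set of positions $j\le n-r$ such that some suffix $v$ of $x^j$ satisfies $N(v)<K$ and $N(vx_{j+1}^{j+r})\ge2$. We claim that almost surely, for all large $n$,
$$|J|\le\delta n.\tag{7}$$

We may take $v$ to be the context of position $j+1$. Group the elements of $J$ by the pair $(v,x_{j+1}^{j+r})$. Every group has at least two elements, so at least half of the elements of $J$ are not first in their group.

Let $Q'$ be given by Lemma 5 with $\epsilon=\delta\mathcal H/16$. This choice does not depend on $r$. Call $j$ *typical* if $Q'(x_{j+1}^{j+r}|x^j)\le2^{-r\mathcal H/2}$. For large $r$, the ergodic theorem shows that almost surely, for all large $n$, at most $\delta n/4$ positions are not typical.

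Suppose that this holds and (7) does not. Then $J$ contains $p=\lceil\delta n/(4r)\rceil$ typical positions, at mutual distance at least $r$, none of which is first in its group.

Specify $\tau_K(x)$ and these $p$ positions. For each position, specify also an index below $K$ that identifies an earlier occurrence of its context with the same continuation. Given these data, $x_{j+1}^{j+r}$ is a function of $x^j$ at each specified position $j$: it is obtained by copying, one symbol at a time in case of overlap.

By successive conditioning, the sequences matching given data have $Q'$-probability at most $2^{-pr\mathcal H/2}$. For large $r$, the total probability is at most
$$2^{O(nr^{-6}\log r)}\binom npK^p\,2^{-pr\mathcal H/2}\le2^{-\delta\mathcal Hn/16}.$$
Lemma 5 now gives (7).

*Step 4: The correction.* Let $F_n$ be the set of sequences satisfying (6) and (7). For $x\in F_n$, let $E\subseteq[1,n-1]$ consist of the positions in $J\cup(J+r)$, together with those in $[j,j+2r)$ for each $j$ at which an irregular or failed root ends. Then
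$$|E|\le2\delta n+O(n/r)\le3\delta n.$$

Rank the positions $j\in[0,n]$ by comparing the strings $x_0^j$ from right to left, with $\#$ as the smallest symbol. The *correction* of $x$ is the set of triples
$$\big(\operatorname{rank}(j),\ x_{j+1},\ \operatorname{rank}(j+1)\big),\qquad j\in E.$$
The third coordinate is increasing in the pair $(x_{j+1},\operatorname{rank}(j))$. This is the monotonicity behind backward search in the Burrows-Wheeler transform [14]. The correction is therefore determined by two sets of $|E|$ ranks and a string of $|E|$ symbols. It takes $2^{O(n\delta\log(1/\delta))}$ values.

The positions at which a root $s=s_1\cdots s_t$ ends have consecutive ranks. The number of smaller ranks is
$$\sum_{i=1}^t\ \sum_{a\in\bar{\mathcal A},\,a<s_i}N(as_{i+1}\cdots s_t).$$
Each term is a letter count or an entry in the table of a frequent string. Thus $\tau_K(x)$ determines this interval of ranks.

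*Step 5: Covering.* Describe $x\in F_n$ by $\sigma(x)$, the set of failed roots, the cell of $U_s$ for every other regular root, and the correction. For small $\delta$ and large $r$, the logarithm of the number of descriptions is at most
$$O(nr^{-6}\log r)+n/r^3+C_0n/\ell^2+O(n\delta\log(1/\delta))\le(C_0+1)n/\ell^2.\tag{8}$$

We show that two sequences $x,y$ with the same description satisfy $\Delta(x,y)\le\ell$. Fix $w$. By symmetry, assume $N_x(w)\ge N_y(w)$. Only the case $2\le N_x(w)<K$ needs proof, and then $w=su$ for a root $s$. If $s$ is regular, does not fail, and $|u|\le2r$, then Lemma 6 gives $N_x(w)-N_y(w)\le\ell$.

In every other case, take an occurrence of $w$ in $x$ whose prefix $s$ ends at position $j$. The positions $j,\ldots,j+|u|-1$ all lie in $E$. If $|u|\le2r$, this holds because $s$ is irregular or fails. If $|u|>2r$, then $j,\ldots,j+|u|-r$ lie in $J$, and the rest lie in $J+r$.

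By Step 4, $s$ also ends at the position of $y$ that has the same rank as $j$. Following the triples of the common correction shows that $u$ comes next in $y$. Distinct occurrences in $x$ give distinct occurrences in $y$. Hence $N_y(w)\ge N_x(w)$, and the two counts are equal.

By (8) and M1, $F_n$ is covered by $2^{(C_0+1)n/\ell^2+o(n)}$ sets to which Lemma 1 applies. Put $C=C_0+2$. At most $2^{n(\mathcal H-1/\ell^2)+o(n)}$ sequences $x\in F_n$ then satisfy $|\mathcal M_\ell(x)|\le2^{n(\mathcal H-C/\ell^2)}$. Applying (5) to the uniform distribution on these sequences shows that almost surely $X^n$ is one of them only finitely often. Since $X^n\in F_n$ for all large $n$, the theorem follows. □

The converse starts from a bound that involves no probabilistic assumption.

*Theorem 5 (Converse):* Let $h>0$, let $c=c(h,\alpha)$ be as in Lemma 4, and let $\ell^2\le cn$. For every $x\in\mathcal A^n$ and every $k\ge0$,
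$$\log|B_\ell(x)|\le\max\{nh,\ n\hat H_k(x)-cn/\ell^2\}+O(\alpha^k\ell\log n).$$

*Proof.* Take the empirical transition probabilities of $x$ of order $k$, defined arbitrarily in unvisited states. Mix them with the uniform distribution, which receives weight $1/n$. The resulting source $Q$ satisfies $-\log Q(x)\le n\hat H_k(x)+2$, and its transition probabilities are at least $1/(\alpha n)$.

For $y\in B_\ell(x)$, the transition counts of $x$ and $y$ differ by at most $\alpha^{k+1}\ell+2k$ in total. Therefore
$$-\log Q(y)\le n\hat H_k(x)+O(\alpha^k\ell\log n).$$
Combining this with (1) bounds $|B_\ell(x)\setminus\mathcal Z|$. Adding $|\mathcal Z|\le2^{nh}$ gives the claim. □

*Corollary 1:* Let $\mu$ be stationary and ergodic with $\mathcal H>0$. There is $c''=c''(\mathcal H,\alpha)>0$ such that, for every $\ell\ge12$, almost surely
$$\mathcal H-\frac C{\ell^2}\le\liminf_{n\to\infty}\frac{\log|\mathcal M_\ell(X^n)|}n\le\limsup_{n\to\infty}\frac{\log|B_\ell(X^n)|}n\le\mathcal H-\frac{c''}{\ell^2}.$$
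The last inequality holds for every $\ell\ge1$.

*Proof.* The first inequality is Theorem 4, and the second holds because $\mathcal M_\ell(x)\subseteq B_\ell(x)$. For the last, apply Theorem 5 with $h=\mathcal H/2$. Let $n\to\infty$ and then $k\to\infty$, and take $c''=\min\{c,\mathcal H/2\}$. □

Together with Theorem 3, the corollary shows that tolerances $\ell_n$ are compatible with the full entropy rate $\mathcal H>0$ if and only if $\ell_n\to\infty$.

The same arguments determine the storage cost in the problem of [6] for ergodic texts of positive entropy. By (8), $O(n/\ell^2)$ bits almost surely suffice, for large $n$, to report every count within $\ell$. Conversely, texts that share such a summary are within distance $2\ell$ of each other, so Lemmas 4 and 5 and (5) show that $\Omega(n/\ell^2)$ bits are needed. This is smaller by a factor of order $\ell$ than the worst-case lower bound of [6].

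The partition $\mathcal M_\ell$ is defined by exhaustive search. The classes $\mathcal F_K$ can be sampled efficiently, but they carry only the weaker entropy guarantee of Theorem 3. We do not know an efficient simulator that attains the inverse-square law, or the best constant in that law.
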